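# A Short Convergence Proof for the ALCOR Resource Allocator with Dynamic User Utility Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** ALCOR, introduced by Behmandpoor, Eisen, Patrinos, and Moonen, meets changing user utility demands by adjusting how often each user is activated. Its $\mathcal O(1/\sqrt K)$ convergence guarantee was derived from a three-term Lyapunov function, an imported inner-product lemma, and several jointly tuned parameters. This paper proves the guarantee directly, with two applications of Young's inequality and no auxiliary lemma. The proof covers every stepsize and batch size sequence admitted by the original theorem, under a weaker stepsize condition and with smaller constants. Two signs in the printed statement are corrected, and examples show that both corrections are necessary.

**Index Terms.** Resource allocation, time-sharing, weak Minty variational inequality, forward-backward-forward method, moving average.

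## I. Introduction

Resource allocation (RA) policies based on deep learning are usually trained for one set of user demands. ALCOR [1] avoids retraining by keeping the policy fixed and controlling the users' activation probabilities. Finding suitable probabilities is a stochastic inclusion problem that need not be monotone.

Such problems are often studied under the weak Minty variational inequality (WMVI), introduced in [2] and extended to constrained problems in [3]. Many methods for this class build on Tseng's forward-backward-forward iteration [4], and they differ in how they control noise. Growing batches are used in [2], [5], and inner loops in [5], [6]. The closest predecessor of ALCOR is the bias-corrected method of Pethick et al. [7], of which an anchored variant appears in [5]. Both evaluate one random sample at two points. ALCOR makes no such evaluation, so their theorems do not apply to it.

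The only earlier proof for ALCOR known to us is the one in [1, App. B], which adapts [7]. It uses a Lyapunov function with three terms and two weight sequences, and takes its central inequality from [7, (E.7), (E.9)]. The weights and three further parameters are then chosen to satisfy four coupled constraints.

*Objective:* The aim here is to prove the same theorem without this construction. The ingredients are known. The residual and tracking error used below come from [1], [7], and the cancellation in (9) is an inexact form of Tseng's argument [4]. The error recursion for a moving average is standard in compositional optimization and momentum methods [8], [9], [10]. What is added is the observation that these steps already suffice.

*Contributions:*

1. The convergence theorem of [1] is given a short, self-contained proof. The single inequality (9) replaces the imported lemma, and one substitution replaces the Lyapunov function and its tuning.
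2. The same proof admits more stepsizes and improves every constant.
3. A separate refinement, not needed for the main theorem, shows that the batch size need not grow.

## II. System Model

A network has $N$ users, a random channel $\boldsymbol H$, and a demand vector $u^{\min}\in\mathbb R^N$. Given $\lambda\in\mathbb R^N_+$, each user $i$ is activated independently with probability

$$\kappa_i(\lambda)=\frac{1+\lambda_i}{\max_j(1+\lambda_j)}.$$

Let $\xi\in\{0,1\}^N$ be the activation pattern. A fixed policy allocates resources to the active users and produces the utility vector $U(\boldsymbol H_\xi)$. The observed and expected shortfalls are

$$\hat F(\boldsymbol H_\xi)=u^{\min}-U(\boldsymbol H_\xi),\qquad F(\lambda)=\mathbb E\,\hat F(\boldsymbol H_\xi).\tag{1}$$

## III. Proposed Analysis

### A. Problem statement

Let $\mathcal N$ denote the normal cone of $\mathbb R^N_+$. The time-sharing problem is posed as

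$$\text{find }\lambda\text{ such that }0\in T(\lambda):=\mathcal N(\lambda)-F(\lambda).\tag{2}$$

Every solution has $\lambda\ge0$ and $F(\lambda)\le0$, so it meets all demands in expectation.

### B. Algorithm

Write $x_k,y_k,h_k$ for the iterates $\bar\lambda^k,\lambda^k,h^k$ of [1, Alg. 1]. Let $\bar f_k$ and $f_k$ be averages of $B_k$ fresh observations of $\hat F$, collected at $x_k$ and $y_k$, respectively. From given points $x_{-1}=x_0$ and $h_{-1}$, ALCOR computes

$$h_k=x_k+(1-\alpha_k)(h_{k-1}-x_{k-1})+\alpha_k\gamma\bar f_k,\tag{3a}$$

$$y_k=\max\{0,h_k\},\tag{3b}$$

$$x_{k+1}=x_k-\alpha_k(h_k-y_k-\gamma f_k).\tag{3c}$$

Update (3a) is step 3 of [1, Alg. 1] with its two occurrences of $\bar f_k$ collected. In this form, $h_k-x_k$ is a moving average that tracks $\gamma F(x_k)$.

### C. Convergence study

**Theorem III.1** (informal). *With suitable stepsizes and batch sizes, the smallest expected squared residual of (2) over $K$ iterations of ALCOR is $\mathcal O(1/\sqrt K)$.*

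Appendix A lists the assumptions, and Appendix B contains the precise theorem and its entire proof. The proof bounds the accumulated residual by the accumulated tracking error, and then bounds the tracking error by the residual.

## IV. Numerical Examples

### A. Size of the constants

Theorem B.1 replaces the margin $\bar\mu$ of [1], which must be positive, by a larger margin $\mu$. It also replaces the weight $\mathcal A$ by a smaller weight $c$. For $\rho=0$ and $\alpha_k\equiv1/9$, their values are as follows.

| $\gamma L_F$ | $\bar\mu$ in [1] | $\mu$ here | $\mathcal A$ in [1] | $c$ here |
|---|---|---|---|---|
| $0$ | $0.389$ | $0.889$ | $15$ | $1$ |
| $0.1$ | $0.047$ | $0.879$ | $17.1$ | $1.01$ |
| $0.5$ | $-20.6$ | $0.556$ | $42$ | $1.33$ |

### B. Two signs in the printed statement

The proof in [1] works with the signs used in this paper, but its printed statement differs in two places. The statement is false with either printed sign. Both examples below use $\alpha_k\equiv1/9$, $\rho=0$, $\lambda^\star=0$, and $\gamma$ small enough that $\bar\mu>0$.

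**The operator.** In [1], the WMVI is written for $F-\mathcal N=-T$. This operator has the same zeros and residual as $T$, but the WMVI must be imposed on $T$.

To see this, take $N=2$ and $\hat F=(1-\xi_2,0)$. Then $F=(1-\kappa_2,0)$ is Lipschitz on $\mathbb R^2_+$ and $F(0)=0$. Every element of $F(\lambda)-\mathcal N(\lambda)$ is nonnegative, so the printed WMVI holds. From $x_0=h_{-1}=(1,0)$, all iterates have the form $(t,0)$ with $t\ge1$, so the residual is always at least $1/2$. With $B_k=k+1$, however, the claimed bound tends to zero.

**The initial error.** The bound in [1] displays $h_{-1}-x_{-1}+\gamma F(x_{-1})$, whereas its Lyapunov function contains $h_{-1}-x_{-1}-\gamma F(x_{-1})$.

Take $N=1$, $\hat F\equiv-1$, $\sigma=0$, $x_0=0$, $h_{-1}=\gamma$, and $K=0$. With the plus sign the bound is zero. Yet $y_0=7\gamma/9>0$, and the residual there is $1$.

## V. Conclusion and Future Directions

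The convergence theorem for ALCOR follows from two elementary estimates, one for the residual and one for a moving average. Neither depends on the structure of the RA policy. It remains to identify network models in which the WMVI can be verified, and to determine the largest range of $\rho$ for which (3) converges.

## Appendix A

### A. Notation

For $\lambda\ge0$, the normal cone is $\mathcal N(\lambda)=\{w\le0:\langle w,\lambda\rangle=0\}$. It is empty for other $\lambda$. Sums without limits run over $k=0,\dots,K$. Young's inequality is used in the form

$$\|a+b\|^2\le\frac{\|a\|^2}{1-t}+\frac{\|b\|^2}{t},\qquad 0<t<1.\tag{4}$$

### B. Preliminary assumptions

**Assumption I** (mapping and samples).

1. $F$ is $L_F$-Lipschitz on a set containing $\mathbb R^N_+$ and the iterates $x_k$.
2. The WMVI holds: there are a solution $\lambda^\star$ of (2) and $\rho\in\mathbb R$ such that $\langle v,\lambda-\lambda^\star\rangle\ge\rho\|v\|^2$ whenever $v\in T(\lambda)$.
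3. Conditionally on all earlier batches, $\bar f_k$ has mean $F(x_k)$ and $f_k$ has mean $F(y_k)$. Each has conditional mean squared error at most $\sigma^2/B_k$.

The proof in [1] uses all three properties. Its Lipschitz and variance bounds are stated on $\mathbb R^N_+$, but are also applied at $x_k$, which may lie outside that set. Assumption I makes this explicit. The remaining hypotheses of [1] are not needed. By induction, items 1 and 3 give all iterates finite second moments.

## Appendix B

Fix $\gamma>0$ with $\gamma L_F<1$, stepsizes $\alpha_k\in(0,1)$, and batch sizes $B_k\ge1$. Let $\alpha^{\max}<1$ and $\bar\alpha\ge0$ satisfy $\alpha_k\le\alpha^{\max}$ for $0\le k\le K$ and $\alpha_{k-1}\le\bar\alpha\alpha_k$ for $1\le k\le K$. The maxima used in [1] are one such choice. Set

$$\ell=\gamma L_F,\qquad c=\frac1{1-\ell^2},\qquad s_k=\frac{\gamma^2\sigma^2}{B_k},\qquad e_k=h_k-x_k-\gamma F(x_k).$$

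**Theorem B.1** (convergence). *Let Assumption I hold. If $\mu:=1+2\rho/\gamma-\alpha^{\max}-c\bar\alpha\ell^2>0$, then*

$$\min_{0\le k\le K}\mathbb E\operatorname{dist}(0,T(y_k))^2\le\frac{\|x_0-\lambda^\star\|^2+c\|e_{-1}\|^2+\sum(3c\alpha_k^2+c\bar\alpha\ell^2\alpha_k)s_k}{\gamma^2\mu\sum\alpha_k}.\tag{5}$$

*In particular, the theorem of [1, App. B] holds, with the signs of Section IV-B. That is, let*

$$\mathcal A=3\left(\frac1{\sqrt{\alpha^{\max}}(1-\ell)^2}+\frac{1-\sqrt{\alpha^{\max}}}{\sqrt{\alpha^{\max}}}\right),\qquad Q=\gamma^2\mathcal A+\gamma^2\alpha^{\max}\left(\frac{\mathcal A}3+\gamma^2\right),$$

$$\bar\mu=\frac{2\rho}\gamma+\frac{1-\sqrt{\alpha^{\max}}}{1+\sqrt{\alpha^{\max}}}-\alpha^{\max}-2\bar\alpha\ell^2\mathcal A.$$

*If $\bar\mu>0$, then the left side of (5) is at most*

$$\frac{\|x_0-\lambda^\star\|^2+\mathcal A\|e_{-1}\|^2+\sum\left(\alpha_k^2Q+2\bar\alpha\alpha_k\gamma^4L_F^2\mathcal A\right)\sigma^2/B_k}{\gamma^2\bar\mu\sum\alpha_k}.\tag{6}$$

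*Proof.* Let $v_k=h_k-y_k-\gamma F(y_k)$. Since $h_k-y_k=\min\{0,h_k\}$ lies in the cone $\mathcal N(y_k)$, we have $v_k/\gamma\in T(y_k)$. Write $V_k=\mathbb E\|v_k\|^2$ and $E_k=\mathbb E\|e_k\|^2$. Updates (3c) and (3a) read

$$x_{k+1}=x_k-\alpha_kv_k+\alpha_k\gamma\big(f_k-F(y_k)\big),\tag{7}$$

$$e_k=(1-\alpha_k)\big(e_{k-1}+\gamma F(x_{k-1})-\gamma F(x_k)\big)+\alpha_k\gamma\big(\bar f_k-F(x_k)\big).\tag{8}$$

On each right side, the last term has conditional mean zero and second moment at most $\alpha_k^2s_k$, and the other terms are determined by earlier batches. In particular,

$$M_k:=\mathbb E\|x_{k+1}-x_k\|^2\le\alpha_k^2(V_k+s_k).$$

*The residual.* Inequality (4) with $t=\ell^2$ gives

$$\|v_k-(x_k-y_k)\|^2=\|e_k+\gamma F(x_k)-\gamma F(y_k)\|^2\le c\|e_k\|^2+\|x_k-y_k\|^2,\tag{9}$$

which also holds trivially when $\ell=0$. On expanding the left side, $\|x_k-y_k\|^2$ cancels. Adding the WMVI at $y_k$, namely $2\langle v_k,y_k-\lambda^\star\rangle\ge(2\rho/\gamma)\|v_k\|^2$, leaves

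$$2\langle v_k,x_k-\lambda^\star\rangle\ge(1+2\rho/\gamma)\|v_k\|^2-c\|e_k\|^2.$$

By (7),

$$\mathbb E\|x_{k+1}-\lambda^\star\|^2=\mathbb E\|x_k-\lambda^\star\|^2-2\alpha_k\mathbb E\langle v_k,x_k-\lambda^\star\rangle+M_k.$$

Summing over $k$ therefore yields

$$(1+2\rho/\gamma-\alpha^{\max})\sum\alpha_kV_k\le\|x_0-\lambda^\star\|^2+c\sum\alpha_kE_k+\sum\alpha_k^2s_k.\tag{10}$$

*The tracking error.* Inequality (4) with $t=\alpha_k$, applied in (8), gives

$$E_k\le(1-\alpha_k)E_{k-1}+(1-\alpha_k)^2\ell^2M_{k-1}/\alpha_k+\alpha_k^2s_k.$$

Multiply by $1+\alpha_k$, which is at most both $2$ and $1/(1-\alpha_k)$, to get

$$\alpha_kE_k\le E_{k-1}-E_k+\ell^2M_{k-1}/\alpha_k+2\alpha_k^2s_k.$$

Here $M_{-1}=0$, and $M_{k-1}/\alpha_k\le\bar\alpha\alpha_{k-1}(V_{k-1}+s_{k-1})$ for $k\ge1$. Hence

$$\sum\alpha_kE_k\le\|e_{-1}\|^2+\bar\alpha\ell^2\sum\alpha_k(V_k+s_k)+2\sum\alpha_k^2s_k.\tag{11}$$

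*Conclusion.* Substitute (11) into (10) and use $1+2c\le3c$. This bounds $\mu\sum\alpha_kV_k$ by the numerator of (5). Since $V_k\ge\gamma^2\mathbb E\operatorname{dist}(0,T(y_k))^2$, estimate (5) follows.

Finally, $\mathcal A\ge3/(1-\ell)^2\ge3c$. Thus $\mu\ge\bar\mu$ and $Q\ge3c\gamma^2$, so (5) implies (6) term by term. ∎

**Remark B.2** (rate). Take a constant stepsize with $\mu>0$, and $B_k=\lceil\sqrt K\rceil$. The numerator of (5) is $\mathcal O(\sqrt K)$ and the denominator is proportional to $K+1$. This proves Theorem III.1.

## Appendix C

The closing remark of [1] also states the rate $\mathcal O(1/\sqrt K)$ for $\alpha_k=\alpha_0/\sqrt{1+\tilde\alpha k}$ and $B_k=1+\sqrt k$, where $\tilde\alpha>0$. For this schedule $\sum\alpha_k/B_k$ has order $\log K$, so (5) and (6) give only $\mathcal O(\log K/\sqrt K)$. The following refinement recovers the stated rate. It is not used in Appendix B.

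**Proposition C.1** (second-order noise bound). *Let Assumption I hold, with the notation of Appendix B. Suppose $\mu':=1+2\rho/\gamma-\alpha^{\max}-6c\bar\alpha\ell^2>0$, as is the case whenever $\bar\mu>0$. Then, with $S=\sum\alpha_k^2s_k$,*

$$\min_{0\le k\le K}\mathbb E\operatorname{dist}(0,T(y_k))^2\le\frac{\|x_0-\lambda^\star\|^2+3c\|e_{-1}\|^2+10cS}{\gamma^2\mu'\sum\alpha_k}.$$

*Proof.* The inequality $\mu'\ge\bar\mu$ follows from $\mathcal A\ge3c$.

Define weights by $p_{-1,-1}=1$ and, for $k\ge0$, by $p_{k,k}=\alpha_k$ and $p_{k,j}=(1-\alpha_k)p_{k-1,j}$ for $-1\le j<k$. For each $k$ they sum to one. Let $n_{-1}=e_{-1}$ and $n_k=(1-\alpha_k)n_{k-1}+\alpha_k\gamma(\bar f_k-F(x_k))$. Unrolling (3a) gives

$$e_k=n_k+\gamma\sum_{j=-1}^kp_{k,j}\big(F(x_j)-F(x_k)\big).$$

By (4) with $t=2/3$ and Jensen's inequality,

$$E_k\le3\,\mathbb E\|n_k\|^2+\tfrac32\ell^2R_k,\qquad R_k:=\sum_{j=-1}^kp_{k,j}\,\mathbb E\|x_k-x_j\|^2.$$

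The recursion for $n_k$ is (8) without the difference $\gamma F(x_{k-1})-\gamma F(x_k)$. The derivation of (11) therefore gives $\sum\alpha_k\mathbb E\|n_k\|^2\le\|e_{-1}\|^2+2S$.

Next, $R_0=0$. For $k\ge1$, expand each $x_k-x_j$ with $j<k$ by (7), and apply (4) with $t=\alpha_k/2$:

$$R_k\le(1-\alpha_k)\left(\frac{R_{k-1}}{1-\alpha_k/2}+2\bar\alpha\alpha_{k-1}V_{k-1}+\alpha_{k-1}^2s_{k-1}\right).$$

Multiply by $1+\alpha_k/2$, use $(1+\alpha_k/2)(1-\alpha_k)\le1-\alpha_k/2$, and sum. The result is $\sum\alpha_kR_k\le4\bar\alpha\sum\alpha_kV_k+2S$. Since $\ell<1$, these bounds combine to

$$\sum\alpha_kE_k\le3\|e_{-1}\|^2+6\bar\alpha\ell^2\sum\alpha_kV_k+9S.$$

Substituting this into (10) proves the claim. ∎

**Remark C.2** (schedules). For the diminishing schedule above, $S$ stays bounded and $\sum\alpha_k$ has order $\sqrt K$, which gives the rate $\mathcal O(1/\sqrt K)$. If $1+2\rho/\gamma>6c\ell^2$, the same rate holds for large $K$ with $\alpha_k\equiv1/\sqrt K$ and $B_k\equiv1$. In this range, growing batches are unnecessary.
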